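\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Semialgebraic perturbation of monic matrix polynomials]{Semialgebraic perturbation of monic matrix polynomials: a short proof of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the stability theorems of Le, Lee, Lim and Pham for a monic matrix polynomial
\[
P_u(\lambda)=I\lambda^d+A_{d-1}(u)\lambda^{d-1}+\cdots+A_0(u)
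\]
with coefficients continuous and semialgebraic in $u\in\C^p$. One argument, which needs no matrix estimate, shows that the spectrum, the $\epsilon$-pseudospectrum, the numerical range and the joint numerical range are locally H\"older in $u$. For a fixed $\epsilon$ and a semialgebraic norm on $\C^p$, all four are locally Lipschitz on an open dense semialgebraic set, which improves those authors' generic exponents. Suitably chosen Jordan pairs are real analytic on the pieces of a finite semialgebraic partition of $\C^p$.

The boundary of the numerical range is also locally Lipschitz on an open dense set, but an example shows that it need not be continuous everywhere.
\end{abstract}

\keywords{Matrix polynomial; spectrum; pseudospectrum; numerical range; Jordan pair; Hausdorff distance; semialgebraic choice}
\subjclass[2020]{15A18; 15A22; 15A60; 14P10}
\maketitle

\section{Introduction}

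Fix integers $n,d,p\ge1$ and continuous semialgebraic maps $A_0,\dots,A_d\colon\C^p\to\C^{n\times n}$ with $A_d\equiv I$. They define a family of \emph{monic matrix polynomials}
\[
P_u(\lambda):=A_d(u)\lambda^d+A_{d-1}(u)\lambda^{d-1}+\cdots+A_0(u),\qquad u\in\C^p.
\]
The general theory of such polynomials can be found in \cite{GLR}.

Write $Z(f)$ for the set of roots of a scalar polynomial $f(\lambda)$, and let $\Sph:=\{x\in\C^n \mid x^*x=1\}$. The \emph{spectrum} of $P_u$ is $\sigma(u):=Z(\det P_u)$, and its \emph{spectral radius} is $\mathfrak r(u):=\max\{|\lambda| \mid \lambda\in\sigma(u)\}$. The (structured) \emph{$\epsilon$-pseudospectrum}, for $\epsilon\ge0$, the \emph{numerical range} and the \emph{joint numerical range} are
\begin{equation}\label{eq:unions}
\begin{aligned}
\Lambda_\epsilon(u)&:=\bigcup_{\|w\|\le1}\sigma(u+\epsilon w),\\
W(u)&:=\bigcup_{x\in\Sph}Z(x^*P_u\,x),\\
JW(u)&:=\bigcup_{x\in\Sph}\big\{(x^*A_0(u)x,\dots,x^*A_d(u)x)\big\}.
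\end{aligned}
\end{equation}
For background on pseudospectra and numerical ranges, see, for example, \cite{LancasterPsarrakos,LiRodman,TisseurHigham}.

\emph{How fast can these sets move when $u$ varies?} Le, Lee, Lim and Pham \cite{LLLP} give the following answers.
\begin{itemize}
\item[(i)] The maps $\sigma,\Lambda_\epsilon,W,JW$ and $\mathfrak r$ are locally H\"older \cite[Theorems 3.5, 3.7, 3.12, 3.15, 3.16]{LLLP}.
\item[(ii)] On an open dense semialgebraic set, $\sigma$ and $\Lambda_\epsilon$ are locally H\"older of degree $1/(nd)$, the map $W$ and its boundary $\partial W$ of degree $1/d$, and $JW$ of degree $1$. The function $\mathfrak r$ is analytic there \cite[Theorem 3.17]{LLLP}.
\item[(iii)] On each piece of a finite partition of $\C^p$ into analytic semialgebraic submanifolds, the Jordan structure is constant, and the eigenvalues and a Jordan pair can be taken analytic \cite[Section 4]{LLLP}.
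\end{itemize}
In the assertion of (ii) about $\Lambda_\epsilon$, the number $\epsilon$ is fixed and the norm is semialgebraic. Both conventions are implicit in \cite{LLLP}, and neither can be dropped (Remark~\ref{rem:sharp}).

We prove (i)--(iii), with every degree in (ii) raised to $1$. For (i), the point is that each set in \eqref{eq:unions} is a union of continuously moving finite sets, over an index set that does not depend on $(u,\epsilon)$. The {\L}ojasiewicz inequality makes the finite sets H\"older, and taking the union preserves the bound. That inequality and the continuity of roots are both used in \cite{LLLP} too, where the inequality is applied to the coefficients. Applying it to the roots instead removes the four auxiliary lemmas, the perturbation bound for determinants, the two geometric claims for $\Lambda_\epsilon$, and the separate estimates for $W$ and $JW$. For (ii), one telescoping integral treats all five set-valued maps. For (iii), we choose a whole Jordan pair semialgebraically, so no linearization or rank computation is needed.

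The two general lemmas below have precedents. The {\L}ojasiewicz inequality is combined with the Hausdorff distance by Denkowski and Pe{\l}szy\'nska \cite{DenkowskiPelszynska}, and we claim no novelty for Lemma~\ref{lem:holder}; see also \cite{LeePham}. Lemma~\ref{lem:lipschitz} is a special case of a theorem of Daniilidis and Pang \cite{DaniilidisPang}, whose proof uses stratifications, coderivatives and a Sard-type theorem of Ioffe. We prove it directly, without these tools. The device of selecting worst points semialgebraically and bounding the variation of the selection is in the spirit of \cite{Kurdyka,DaniilidisDrusvyatskiy}.

Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:maps} proves (i) and (ii). It also shows that one further statement, the H\"older continuity of $\partial W$ at every point \cite[Corollary 3.13]{LLLP}, is false. Section~\ref{sec:jordan} proves (iii).

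\begin{remark}
Monicity can be weakened as in \cite{LLLP}. If $A_d(u)$ is invertible for all $u$, then $A_d(u)^{-1}P_u$ is a monic family with the same spectra, pseudospectra and Jordan pairs. For $W$ it suffices that $x^*A_d(u)x\ne0$ for all $x\in\Sph$ and all parameters considered, since one may then divide $x^*P_u\,x$ by this number. The proofs for $JW$ do not use monicity.
\end{remark}

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\B$ for its closed unit ball. The norm $\|\cdot\|$ on $\C^p$ is arbitrary unless stated otherwise, and $\B(u,\delta):=\{v \mid \|v-u\|\le\delta\}$. We identify $\C$ with $\R^2$. As in \cite{LLLP}, \emph{analytic} means real analytic.

\section{Preliminaries on semialgebraic geometry}\label{sec:prelim}

A set in $\R^m$ is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial equations and inequalities. A map, single-valued or set-valued, is \emph{semialgebraic} if its graph is.

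\begin{theorem}[Tarski--Seidenberg; {\cite[Proposition 2.2.4]{BCR}}]\label{thm:TS}
A set defined from semialgebraic conditions by finitely many Boolean operations and quantifiers over real variables is semialgebraic.
\end{theorem}

In particular, boundaries, distances and finite-valued suprema formed from semialgebraic data are semialgebraic. We use this without further comment.

\begin{proposition}[{\L}ojasiewicz; {\cite[Corollary 2.6.7]{BCR}}]\label{prop:loj}
Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le c|f|^\alpha$ for some $c>0$ and $\alpha\in(0,1]$.
\end{proposition}

\begin{proposition}[Choice; {\cite[Chapter 6, (1.2)]{vdD}}]\label{prop:choice}
A semialgebraic set-valued map $S$ with nonempty values has a semialgebraic selection, that is, a semialgebraic map $z$ with $z(y)\in S(y)$ for all $y$.
\end{proposition}

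\begin{proposition}[{\cite[Theorem 1.7]{HaPham}}]\label{prop:analytic}
If $f\colon A\to\R^q$ is semialgebraic, where $A\subset\R^m$, then $A$ has a finite partition into analytic semialgebraic submanifolds on each of which $f$ is analytic.
\end{proposition}

The pieces of dimension less than $m$ are nowhere dense. So if $A$ is dense in $\R^m$, then $f$ is analytic on an open dense semialgebraic subset of $\R^m$.

\begin{proposition}\label{prop:slices}
For a semialgebraic set $E\subset\R^2$ there is $N$ such that every section $\{s \mid (s,t)\in E\}$ is a union of at most $N$ disjoint intervals, points being allowed as intervals.
\end{proposition}

\begin{proof}
For fixed $t$, each polynomial in a description of $E$ either vanishes identically in $s$ or has no more zeros than its degree.
\end{proof}

\section{Stability of set-valued maps}\label{sec:maps}

The \emph{Hausdorff distance} $d_H(A,B)$ between nonempty compact sets is the least $r\ge0$ with $A\subset B+r\B$ and $B\subset A+r\B$. It is a metric. Directly from the definition, whenever the two unions are compact,
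\begin{equation}\label{eq:sup}
d_H\Big(\bigcup_i A_i,\ \bigcup_i B_i\Big)\le\sup_i d_H(A_i,B_i).
\end{equation}

\begin{definition}
A map $S$ with nonempty compact values is \emph{H\"older of degree $\alpha$} at $\tilde u$ if $d_H(S(u),S(u'))\le c|u-u'|^\alpha$ for some $c>0$ and all $u,u'$ near $\tilde u$. When $\alpha=1$, it is \emph{Lipschitz} at $\tilde u$.
\end{definition}

This is equivalent to \cite[Definition 3.3]{LLLP}.

We need two classical facts about a monic scalar polynomial $f$ of fixed positive degree. The set $Z(f)$ depends continuously on the coefficients in the metric $d_H$ \cite[Appendix D]{HornJohnson}, and it stays bounded when the coefficients do. Since the index sets in \eqref{eq:unions} are compact, the maps $\sigma,\Lambda_\epsilon,W,JW$ therefore have nonempty compact values and send bounded sets into bounded sets. The same then holds for $\partial W$.

\subsection{The continuity of the four set-valued maps}

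\begin{lemma}\label{lem:holder}
Let $F$ be a $d_H$-continuous semialgebraic map with nonempty compact values on a compact semialgebraic set $K$. Then there are $c>0$ and $\alpha\in(0,1]$ such that $d_H(F(y),F(y'))\le c|y-y'|^\alpha$ for all $y,y'\in K$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:loj} on $K\times K$ to $f=|y-y'|$ and $g=d_H(F(y),F(y'))$.
\end{proof}

\begin{theorem}\label{thm:holder}
Let $\tilde u\in\C^p$ and $\delta,\tilde\epsilon>0$. There are $c>0$ and $\alpha\in(0,1]$ such that, for all $u,u'\in\B(\tilde u,\delta)$ and $\epsilon,\epsilon'\in[0,\tilde\epsilon]$,
\begin{align*}
d_H(S(u),S(u'))&\le c\|u-u'\|^\alpha\qquad\text{for } S=\sigma,\ W,\ JW,\\
d_H(\Lambda_\epsilon(u),\Lambda_{\epsilon'}(u'))&\le c\big(\|u-u'\|^\alpha+|\epsilon-\epsilon'|^\alpha\big),\\
|\mathfrak r(u)-\mathfrak r(u')|&\le c\|u-u'\|^\alpha.
\end{align*}
\end{theorem}

\begin{proof}
Let $D$ be a closed Euclidean ball containing $\B(\tilde u,\delta+\tilde\epsilon)$. The three finite sets
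\[
Z(\det P_v),\qquad Z(x^*P_v\,x),\qquad \big\{(x^*A_0(v)x,\dots,x^*A_d(v)x)\big\}
\]
depend semialgebraically on $(v,x)\in D\times\Sph$. They also depend continuously, because $\det P_v$ and $x^*P_v\,x$ are monic of degrees $nd$ and $d$. By Lemma~\ref{lem:holder}, replacing $v$ by $v'$ moves each of them by at most $c\|v-v'\|^\alpha$, uniformly in $x$. Here we take the least of the three exponents and enlarge $c$.

This proves the bound for $\sigma$. By \eqref{eq:sup}, the bounds pass to the unions \eqref{eq:unions}. In the case of $\Lambda_\epsilon$ we use that, for $\|w\|\le1$, the points $u+\epsilon w$ and $u'+\epsilon'w$ lie in $D$ and
\[
\|(u+\epsilon w)-(u'+\epsilon'w)\|^\alpha\le\|u-u'\|^\alpha+|\epsilon-\epsilon'|^\alpha.
\]
Finally, $|\mathfrak r(u)-\mathfrak r(u')|\le d_H(\sigma(u),\sigma(u'))$.
\end{proof}

\begin{remark}\label{rem:boundary}
Contrary to \cite[Corollary 3.13]{LLLP}, the theorem does not extend to $\partial W$. Take $p=1$ and
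\[
P_u(\lambda)=\begin{pmatrix}\lambda^2-u&2\lambda\\0&\lambda^2-u\end{pmatrix}.
\]
As $x$ runs over $\Sph$, the number $2\bar x_1x_2$ fills the closed unit disc, so $W(u)=\{\lambda \mid |\lambda^2-u|\le|\lambda|\}$. Thus $\partial W(0)$ is the unit circle. For $u\neq0$, the set $W(u)$ contains $\sqrt u$ but not $0$, so it has a boundary point of modulus at most $|u|^{1/2}$. Hence $\partial W$ is discontinuous at $0$.
\end{remark}

\subsection{The genericity of Lipschitz continuity}

\begin{lemma}\label{lem:lipschitz}
Let $S\colon\R^m\rightrightarrows\R^q$ be a semialgebraic map with nonempty compact values that sends bounded sets into bounded sets. Then $S$ is Lipschitz at every point of an open dense semialgebraic set.
\end{lemma}

\begin{proof}
Let $e$ be one of the signed coordinate vectors $\pm e_1,\dots,\pm e_m$. For $0<t\le1$ put
\[
\rho(u,t):=\max_{z\in S(u)}\dist(z,S(u+te)),\qquad L_e(u):=\sup_{0<t\le1}\frac{\rho(u,t)}{t}.
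\]
We first show that $L_e$ is finite on a dense set. By Proposition~\ref{prop:choice}, choose a maximizer $z_t(u)\in S(u)$ semialgebraically in $(u,t)$. Since $z_t(u+te)\in S(u+te)$,
\begin{equation}\label{eq:key}
\rho(u,t)\le|z_t(u+te)-z_t(u)|.
\end{equation}

Fix $u$, and let $g_t(s)$ be any coordinate of $z_t(u+se)$. Then $|g_t|\le R$ on $[0,2]$. By Proposition~\ref{prop:slices}, $[0,1]$ splits into at most $N$ intervals on which $g_t(s+t)-g_t(s)$ has constant sign. Both $R$ and $N$ can be taken independent of $t$ and of the coordinate. On such an interval, with endpoints $a\le b$, the integral telescopes:
\[
\int_a^b|g_t(s+t)-g_t(s)|\,ds=\Big|\int_b^{b+t}g_t(s)\,ds-\int_a^{a+t}g_t(s)\,ds\Big|\le2Rt.
\]
Summing over intervals and coordinates, we get from \eqref{eq:key}
\[
\int_0^1\frac{\rho(u+se,t)}{t}\,ds\le2qNR.
\]
By Fatou's lemma, for almost every $s\in[0,1]$ there is $M<\infty$ such that the set $\{t \mid \rho(u+se,t)<Mt\}$ accumulates at $0$. This set is a finite union of intervals, so it contains some $(0,t_0)$. As $\rho(u+se,\cdot)$ is bounded, $L_e(u+se)<\infty$. Since $u$ was arbitrary, $L_e$ is finite on a dense set.

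By Proposition~\ref{prop:analytic}, the $2m$ functions $L_e$ are finite and continuous on a common open dense semialgebraic set $U$. Let $Q\subset U$ be a closed coordinate cube of side at most $1$, and let $C$ bound these functions on $Q$. Going from $u\in Q$ to $u'\in Q$ one coordinate at a time gives
\[
S(u)\subset S(u')+C\sum_{i=1}^m|u_i-u_i'|\;\B.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:generic}
Fix $\epsilon\ge0$, and let the norm $\|\cdot\|$ be semialgebraic. There is an open dense semialgebraic set $U\subset\C^p$ such that:
\begin{enumerate}
\item[(i)] the maps $\sigma,\Lambda_\epsilon,W,\partial W$ and $JW$ are Lipschitz, and hence H\"older of every degree in $(0,1]$, at each point of $U$;
\item[(ii)] the function $\mathfrak r$ is analytic on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
All these maps are semialgebraic by Theorem~\ref{thm:TS}. Apply Lemma~\ref{lem:lipschitz} to the five set-valued maps and Proposition~\ref{prop:analytic} to $\mathfrak r$, and intersect the six resulting open dense sets.
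\end{proof}

The theorem includes two cases that the proof of \cite[Theorem 3.17]{LLLP} does not reach. For $\partial W$, that proof invokes the corollary refuted in Remark~\ref{rem:boundary}. For $\Lambda_\epsilon$, it needs the coefficients to be Lipschitz on all of $\B(u,\epsilon)$, but obtains this only near $u$.

\begin{remark}\label{rem:sharp}
The hypotheses on $\epsilon$ and on the norm concern only $\Lambda_\epsilon$, and they are needed even for the degree $1/(nd)$. Take $n=d=1$ and $P_u(\lambda)=\lambda-|u|^{1/2}$. If $\|u\|=\epsilon>0$, then $0\in\Lambda_\epsilon(u)$, whereas $\dist(0,\Lambda_\epsilon((1+t)u))\ge c\sqrt t$ for some $c>0$ and all $t>0$. So $U$ must avoid the sphere $\|u\|=\epsilon$, and no single $U$ serves all $\epsilon$. Moreover, this sphere must lie in the zero set of a nonzero real polynomial, because the complement of $U$ does. That fails for the norm $(|u_1|^\pi+|u_2|^\pi)^{1/\pi}$ on $\C^2$, on whose unit sphere $1-|u_2|$ vanishes to the irrational order $\pi$ in $|u_1|$.
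\end{remark}

\section{Stability of Jordan pairs}\label{sec:jordan}

\subsection{Jordan pairs and their types}

We recall the terminology of \cite[Chapter 1]{GLR}. Let $P$ be a monic $n\times n$ matrix polynomial of degree $d$.

\begin{definition}
A \emph{Jordan chain} of length $k$ at $\lambda$ is a list of vectors $\varphi_0\ne0,\varphi_1,\dots,\varphi_{k-1}$ in $\C^n$ with
\begin{equation}\label{eq:chain}
\sum_{j=0}^i\frac1{j!}P^{(j)}(\lambda)\varphi_{i-j}=0,\qquad 0\le i<k.
\end{equation}
A list of chains at $\lambda$ is a \emph{canonical set} if their initial vectors form a basis of $\ker P(\lambda)$, and each chain is longest among all chains at $\lambda$ that start outside the span of the preceding initial vectors.

List the distinct eigenvalues $\lambda_1,\dots,\lambda_r$ of $P$, and take a canonical set at each. Let $X$ have the vectors of all these chains as its columns, in order. Let $J$ be block diagonal, with one Jordan block of size $k$ and eigenvalue $\lambda_i$ for each chain of length $k$ at $\lambda_i$. Then $(X,J)$ is a \emph{Jordan pair} of $P$. We call the list of block sizes, grouped by eigenvalue, its \emph{type}.
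\end{definition}

Jordan pairs exist, and the lengths of the chains add up to $nd$ \cite[Chapter 1]{GLR}. So there are finitely many types. The type of a pair is determined by $J$.

\subsection{The analytic choice of Jordan pairs}

\begin{theorem}\label{thm:jordan}
One can choose a Jordan pair $(X_u,J_u)$ of $P_u$ for every $u\in\C^p$, and partition $\C^p$ into finitely many analytic semialgebraic submanifolds, so that on each submanifold:
\begin{enumerate}
\item[(i)] the number $r$ of distinct eigenvalues, and the number and sizes of the Jordan blocks belonging to each, are constant;
\item[(ii)] the eigenvalues $\lambda_1(u),\dots,\lambda_r(u)$ are analytic;
\item[(iii)] the matrix $X_u$, and hence each of its blocks, is analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
For a type $\tau$, let $G_\tau$ be the set of triples $(u,X,J)$ such that $(X,J)$ is a Jordan pair of $P_u$ of type $\tau$. Membership in $G_\tau$ means the following:
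\begin{itemize}
\item $J$ has the block pattern $\tau$, with distinct eigenvalues $\lambda_i$ that make up $\sigma(u)$;
\item the columns of $X$, grouped according to $\tau$, satisfy \eqref{eq:chain}, and the initial vectors at $\lambda_i$ form a basis of $\ker P_u(\lambda_i)$;
\item for each of these chains, say of length $k$ at $\lambda_i$, no chain of length $k+1$ at $\lambda_i$ starts outside the span of the preceding initial vectors at $\lambda_i$.
\end{itemize}
The last condition expresses maximality because a truncated chain is again a chain. By Theorem~\ref{thm:TS}, each $G_\tau$ is semialgebraic, and so is their finite union.

Proposition~\ref{prop:choice} now gives a semialgebraic choice $u\mapsto(X_u,J_u)$ of Jordan pairs. The semialgebraic sets $\{u \mid (u,X_u,J_u)\in G_\tau\}$ partition $\C^p$. Apply Proposition~\ref{prop:analytic} to the chosen map on each of them. On every resulting piece the type is constant and $X_u,J_u$ are analytic. The eigenvalues are diagonal entries of $J_u$ in fixed positions, so they are analytic too.
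\end{proof}

\end{document}
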